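# Exact Limits of Task-Specific Prompts and Heads for High-Dimensional Gaussian In-context Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-layer linear attention, task-specific prompts and heads account for the mean of a task distribution and leave the remaining variation to in-context learning (Chang et al., 2025). We ask what they can achieve on an arbitrary shared backbone. We study in-context linear regression in dimension $d$ with $n\propto d$ demonstrations. Each task is a Gaussian prior with an isotropic Gaussian mean and a uniformly rotated covariance, whose spectrum is fixed, well conditioned and non-constant. For a prompt carrying $B$ nats and a linear head of polynomial width $r$, we determine the limiting optimal population loss outside the critical windows $B\asymp d$, $B\asymp d^2$ and $r\asymp d^\ell$.

Covariance-mean decoupling is optimal for every architecture once the budget suffices for the mean and as long as $B$ and $r$ are $o(d^2)$. Beyond that scale, prompts and heads separate. A prompt with $B\gg d^2$ reaches the Bayes loss. A head with $d^\ell\ll r\ll d^{\ell+1}$ is worth exactly $\ell$ messages of expectation propagation, so no head of polynomial width reaches it. For linear attention of width $O(d)$ with unrestricted prompts, the least depth that comes within $\varepsilon$ of the Bayes loss is $\log_3\log(1/\varepsilon)+O(1)$.

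## 1 Introduction

A sequence model can be informed about a task in two ways. Demonstrations in its context window support *in-context learning* (ICL). Task-specific parameters, such as a soft prompt (Lester et al., 2021) or a linear head, store what all instances of the task have in common.

Chang et al. (2025) introduced a model in which the two can be compared. A task is a distribution $\mathcal N(\mu,\Sigma)$ of regression vectors, and a context is generated by one draw $\beta$ from it. The task-specific parameters may depend on $(\mu,\Sigma)$ but not on $\beta$. For one layer of linear attention they found a *covariance-mean decoupling*: the prompt and head remove $\mu$, and a shared in-context algorithm estimates $\beta-\mu$.

An ideal learner would also use $\Sigma$, and one linear layer is far from ideal. This raises three questions.

- **Q1.** Is decoupling a limitation of one layer, or the best that any model can do with few task-specific parameters?
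- **Q2.** What do larger budgets gain, and are prompts and heads interchangeable?
- **Q3.** What prompt length and depth does linear attention need in order to use the covariance?

We answer them for the population loss in the proportional limit $n/d\to\alpha$, with Gaussian features, isotropic random means and randomly oriented, well-conditioned covariances. The answers involve one explicit sequence $R_0>R_1>R_2>\cdots$, which decreases to the Bayes loss $R_\infty$. Here $R_0$ is the best loss without task-specific parameters and $R_1$ is the decoupled loss. In this setting our contributions are as follows.

1. **The optimal loss over all backbones.** A head of width $d^\ell\ll r\ll d^{\ell+1}$ has optimal loss $R_\ell$. Adding a prompt of $d\ll B\ll d^2$ nats rounds $\ell$ up to an odd integer. In both cases every asymptotically optimal model computes a specific expectation-propagation predictor. A prompt of $B\gg d^2$ nats attains $R_\infty$ (Theorem 1).

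2. **Optimality of decoupling.** No adaptation method of pseudo-dimension $o(d^2)$ improves on $R_1$, wherever its parameters sit in the network (Theorem 2). One prompt token comes arbitrarily close to $R_1$ (Theorem 3).

3. **A superpolynomial advantage of prompts.** To reach $R_\infty+\varepsilon$, a head needs width $d^{\Theta(\log(1/\varepsilon))}$ on the best possible backbone (Corollary 1). Linear attention of width $O(d)$ reaches it with $d$ prompt tokens at depth $\log_3\log(1/\varepsilon)+O(1)$, and this depth is optimal (Theorem 4).

## 2 Related work

One-layer linear attention implements a step of preconditioned gradient descent (von Oswald et al., 2023; Ahn et al., 2023). Zhang et al. (2024) treat a non-zero task mean, and Lu et al. (2024) solve a one-layer model in a proportional limit. The closest work is Chang et al. (2025), from which we take the problem. Their plain-training and fully decoupled losses are governed by the biased and debiased task covariances. Our $R_0$ and $R_1$ are the counterparts of those losses for unrestricted architectures.

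Wei et al. (2021) compare head tuning with prompt tuning in hidden Markov models. Wang et al. (2023) and Meyer et al. (2025) bound what a prompt can make a transformer memorize. Genewein et al. (2025), Zhu et al. (2026) and Nguyen et al. (2026) view a prefix or description as information about a Bayesian prior. To our knowledge, the optimal loss over all backbones under a budget on task-specific parameters had not been determined for this problem.

Our optimal predictors are instances of expectation propagation (Minka, 2001), in the form known as orthogonal or vector approximate message passing (Ma and Ping, 2017; Rangan et al., 2019). Neither the algorithm nor its state evolution is new. In other models, message passing is known to be optimal among iterative methods (Celentano et al., 2020; Dudeja et al., 2024) and constant-degree polynomials (Montanari and Wein, 2022). Our lower bound restricts neither the computation nor the degree.

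Plateaus between integer powers of $d$ occur for random-feature regression (Ghorbani et al., 2021). Our use of singular values follows dimension lower bounds for linear predictors (Kamath et al., 2020). Those arguments use an input distribution that does not depend on the target, whereas a context does depend on its task. Finally, transformers can run rapidly convergent matrix-inversion iterations (Giannou et al., 2024; Vladymyrov et al., 2024). The construction in Theorem 4 is a third-order version of that idea.

## 3 Setup and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|f\|_2=(\mathbb E f^2)^{1/2}$. Mutual information $\mathrm I(\cdot\,;\cdot)$ is in nats. Limits are taken as $d\to\infty$, and $a\ll b$ means $a=o(b)$. Constants $c,C$ do not depend on $d$.

### 3.1 In-context learning

**Definition 1 (Multi-task ICL).** Let $\Lambda$ be a deterministic diagonal $d\times d$ matrix.

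- A *task* is $\theta=(\mu,U)$, where $\mu\sim\mathcal N(0,\rho I)$ and $U$ is an independent Haar element of $SO(d)$. Its covariance is $\Sigma=U\Lambda U^\top$.
- An *episode* of the task draws $\beta\sim\mathcal N(\mu,\Sigma)$. Independently, the rows of $X\in\mathbb R^{n\times d}$ and the query $x$ are i.i.d. $\mathcal N(0,I/d)$, and $\xi\sim\mathcal N(0,I_n)$. The labels are $y=X\beta+\sigma\xi$.

The loss of a prediction $f$ is $\mathcal L(f)=\mathbb E(f-x^\top\beta)^2$, averaged over tasks and episodes. It omits the irreducible noise in the query label.

**Assumption 1.** The parameters $\rho>0$ and $\sigma\ge0$ are fixed, and $n/d\to\alpha\in(0,\infty)$, with $\alpha<1$ if $\sigma=0$. The diagonal entries of $\Lambda$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Their empirical distribution converges to a law $\nu$ that is not a point mass. We write $\bar\lambda$ for its mean.

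Definition 1 and Assumption 1 apply throughout. The *Bayes loss* is the loss of $x^\top\mathbb E[\beta\mid\theta,X,y]$, the best predictor that knows the task.

### 3.2 Prompts and heads on an arbitrary backbone

**Definition 2 (Task-specific prompts and heads).** A *$(B,r)$-model* is a prediction
$$f=h^\top\phi(p;X,y,x).$$
The backbone $\phi$ is a fixed measurable map into $\mathbb R^r$. The prompt $p$ and head $h\in\mathbb R^r$ are functions of the task and of randomness independent of the episode. The prompt takes values in any standard Borel space and satisfies $\mathrm I(\theta;p)\le B$. The infimum of the loss over these models is $\mathcal L^\star(B,r)$.

The backbone may be a softmax transformer of any depth, and the head may have any norm and precision. A prompt stored in $b$ bits satisfies the constraint with $B=b\log2$.

The definition also covers joint training on $K$ tasks $\theta_1,\dots,\theta_K$ drawn independently. Suppose training returns shared weights $W$ of $b_0$ bits, prompts $p_k$ of $b$ bits, and arbitrary heads. For a uniform test index $k$, set $p=(k,W,p_k)$. Independence gives $\sum_j\mathrm I(\theta_j;W)\le b_0\log 2$, so our lower bounds apply with $B=(b+b_0/K)\log2$.

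### 3.3 Expectation-propagation predictors

For $v>0$, let $R(v)$ be the unique positive solution of
$$\frac1R=\frac1v+\frac{\alpha}{\sigma^2+R}.\tag{1}$$
This is the limiting loss of optimal ridge regression under the prior $\mathcal N(0,vI)$. Set
$$t(v)=\frac{\sigma^2+R(v)}{\alpha},\qquad \Psi(v)=\frac{\int\lambda\,(\lambda+t(v))^{-1}\,d\nu(\lambda)}{\int(\lambda+t(v))^{-1}\,d\nu(\lambda)}.$$
Starting from the biased and debiased variances, define
$$v_0=\bar\lambda+\rho,\qquad v_1=\bar\lambda,\qquad v_{\ell+2}=\Psi(v_\ell),\qquad R_\ell=R(v_\ell).\tag{2}$$

Let $t_\ell=t(v_\ell)$, $\pi_\ell=R_\ell/v_\ell$ and $\chi_\ell=\int\lambda(\lambda+t_\ell)^{-1}d\nu$. Introduce the matrices
$$J_\ell=v_\ell X^\top(v_\ell XX^\top+\sigma^2I)^{-1},\qquad Q_\ell=\Sigma(\Sigma+t_\ell I)^{-1}.$$

**Definition 3 (Level-$\ell$ predictor).** Let $m_0=0$, $m_1=\mu$, and
$$\begin{aligned}
\hat\beta_\ell&=m_\ell+J_\ell(y-Xm_\ell),\qquad\quad
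\tilde m_\ell=\frac{\hat\beta_\ell-\pi_\ell m_\ell}{1-\pi_\ell},\\
m_{\ell+2}&=\frac{\mu+Q_\ell(\tilde m_\ell-\mu)-\chi_\ell\tilde m_\ell}{1-\chi_\ell}.
\end{aligned}\tag{3}$$
The level-$\ell$ predictor is $f_\ell=x^\top\hat\beta_\ell$.

If one party holds the task and another holds the context, they compute $f_\ell$ by exchanging $\ell$ vectors. The predictor $f_0$ is ridge regression. The predictor $f_1$ is the *decoupled* one: it subtracts the task mean, runs a shared ridge regression, and adds the mean back.

## 4 Main Results

### 4.1 The optimal loss

**Proposition 1.** The sequence $R_\ell$ decreases strictly to a limit $R_\infty$, which equals the limit of the Bayes loss. Moreover,
$$R_\ell-R_\infty=\Theta(\kappa^{\ell/2}),\qquad\text{where }\ \kappa=\Psi'\big(\lim_\ell v_\ell\big)\in(0,1).$$

**Theorem 1 (Prompts and heads).** Under Assumption 1, fix an integer $\ell\ge0$ and suppose that
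$$1+d+\dots+d^\ell\le r\ll d^{\ell+1}.$$
Let $\ell'$ be the smallest odd integer that is at least $\ell$. Then
$$\boxed{\ \lim_{d\to\infty}\mathcal L^\star(B,r)=\begin{cases}R_\ell,&B\ll d,\\ R_{\ell'},&d\ll B\ll d^2,\\ R_\infty,&d^2\ll B.\end{cases}\ }$$
Let $j=\ell$ in the first case and $j=\ell'$ in the second. In these two cases, every sequence of $(B,r)$-models with bounded loss satisfies
$$\mathcal L(f)=R_j+\|f-f_j\|_2^2+o(1).\tag{4}$$

Equation (4) identifies the optimal predictor as well as its loss. Any procedure that approaches the optimum must produce $f_j$, up to a vanishing $L^2$ error.

The theorem also shows when the two kinds of parameters complement each other. A prompt with $d\ll B\ll d^2$ strictly helps when $\ell$ is even and gains nothing when $\ell$ is odd. By (2), the odd levels are exactly those that do not depend on the size $\rho$ of the task means.

**Corollary 1 (The cost of heads).** If $B\ll d^2$ and $r$ is bounded by a polynomial in $d$, then $\liminf\mathcal L^\star(B,r)>R_\infty$. As $\varepsilon\to0$,
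$$\inf\Big\{\gamma\ge0:\ \limsup_{d}\mathcal L^\star(0,\lceil d^\gamma\rceil)\le R_\infty+\varepsilon\Big\}=\frac{2\log(1/\varepsilon)}{\log(1/\kappa)}+O(1).$$

Linearized fine-tuning of all $N$ weights of a fixed network (see Malladi et al., 2023) is a head of width $N+1$. It therefore misses the Bayes loss whenever $N$ is polynomial in $d$.

**Example.** Take $\sigma=0$, $\alpha=\rho=\frac12$, and $\nu$ uniform on $\{\lambda_-,1\}$. Then $R(v)=v/2$ and $\Psi(v)=(\lambda_-+\bar\lambda v)/(\bar\lambda+v)$. As $\lambda_-\to0$,
$$R_\ell\to\frac1{2(\ell+1)},\qquad R_\infty=\frac{\sqrt{\lambda_-}}2\to0 .$$
In this limit the mean lowers the loss from $1/2$ to $1/4$. A head of width $2d^9$ lowers it only to $1/20$, while a prompt of $d^2\log d$ bits lowers it to zero.

**Proof idea.** We show that the error of $f_j$ is asymptotically orthogonal to every admissible model. Conditionally on all that a model can observe, this error has the same expectation as a sum of at most two long products, which alternate between task matrices and context matrices (Lemma 3). After this substitution we may reveal a noisy copy of $\beta$ to the backbone, which makes the task and context independent. A long alternating product is then nearly orthogonal to all low-rank functions (Lemma 4). A transportation inequality shows that the revealed information and the prompt do not change this (Lemma 5).

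### 4.2 Covariance-mean decoupling

Theorem 1 measures a prompt by its information. The next result allows real parameters of unlimited precision, placed anywhere in the network. Recall that the pseudo-dimension of a function class is the VC dimension of its subgraphs.

**Theorem 2 (Decoupling is optimal below $d^2$).** Under Assumption 1, let $f=\phi(p,w;X,y,x)$, where $\phi$ is real-valued, measurable, and continuous in a parameter $w$ from a subset of a Euclidean space. Let $(p,w)$ depend on the task as in Definition 2, with $\mathrm I(\theta;p)\le B$. Suppose that for each $p$ the class $\{\phi(p,w;\cdot)\}_w$ has pseudo-dimension at most $V$. Then
$$\boxed{\ B+V\ll d^2\quad\Longrightarrow\quad\liminf_{d\to\infty}\mathcal L(f)\ge R_1.\ }$$

The predictor $f_1$ attains $R_1$ and uses only the $d$ numbers in $\mu$. Hence increasing the adaptation capacity from order $d$ to anything below order $d^2$ gives no gain in the limit. This holds although knowledge of $\Sigma$ is worth the constant $R_1-R_\infty>0$.

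## 5 Deep Linear Attention

We now return to linear attention, with arbitrary weights and depth.

**Definition 4.** Tokens have width $D$, where $d+1\le D=O(d)$. The input consists of $T$ prompt tokens in $\mathbb R^D$, the zero-padded demonstrations $(x_i,y_i,0)$, and the query $(x,0,0)$. Each of $L\ge1$ layers updates every token by
$$z\leftarrow z+\sum_jW^{V}_j\,G\,W^{KQ}_jz.$$
Here $G$ is the sum of $zz^\top$ over the current prompt and demonstration tokens, and the number of attention heads is arbitrary. The output is $h^\top z_{\rm query}$. The weights may vary across layers but do not depend on the task. The prompt and $h$ are arbitrary measurable functions of the task.

**Theorem 3 (Short prompts).** Under Assumption 1, networks with $(T+1)L\ll d$ satisfy $\liminf\mathcal L(f)\ge R_1$. For each $\varepsilon>0$, there are networks with one prompt token, a shared $h$, and depth independent of $d$ that satisfy $\limsup\mathcal L(f)\le R_1+\varepsilon$.

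**Theorem 4 (Long prompts).** Under Assumption 1, there are $c,C>0$ such that the following hold for every fixed $L$. For any prompt length, networks of depth $L$ satisfy
$$\boxed{\ \liminf_{d\to\infty}\mathcal L(f)\ge R_{3^L}\ge R_\infty+c\,e^{-C3^L}.\ }$$
Some networks of depth $L$ with $T=d$ and a shared $h$ satisfy
$$\boxed{\ \limsup_{d\to\infty}\mathcal L(f)\le R_\infty+C\,e^{-c3^L}.\ }$$
Thus the least depth with limiting loss at most $R_\infty+\varepsilon$ is $\log_3\log(1/\varepsilon)+O(1)$.

In particular, for each fixed $\gamma$, some constant-depth network with $d$ prompt tokens has smaller limiting loss than every head of width $d^\gamma$ on every unprompted backbone.

**Discussion.** For randomly oriented tasks, the decoupling found by Chang et al. (2025) is forced by the adaptation budget and does not depend on the architecture. Our results concern the best achievable population loss and do not address training algorithms. The lower bounds need not hold for structured families, such as diagonal covariances, which have short descriptions. We also leave open the exact loss within the windows where it passes from one level to another.

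# Appendix

## A Lemmas

We use the following standard facts (Bai and Silverstein, 2010). The spectral distribution of $X^\top X$ converges to a Marchenko–Pastur law $\eta$. With probability tending to one, its non-zero eigenvalues lie in any fixed neighborhood of $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$. Its operator norm has bounded moments of every order. Finally,
$$\pi(v):=\frac{R(v)}v=\int\frac{\sigma^2}{\sigma^2+vs}\,d\eta(s)\in(0,1),$$
where the integrand is $\mathbf 1\{s=0\}$ if $\sigma=0$.

Define
$$P_\ell=I-J_\ell X,\qquad A_\ell=\frac{P_\ell-\pi_\ell I}{1-\pi_\ell},\qquad S_\ell=\frac{Q_\ell-\chi_\ell I}{1-\chi_\ell}.$$
The matrix $P_\ell$ is the integrand above, with $v=v_\ell$, applied to $X^\top X$. The definitions give
$$t_\ell=\frac{v_\ell\pi_\ell}{1-\pi_\ell},\quad v_{\ell+2}=\frac{t_\ell\chi_\ell}{1-\chi_\ell},\quad \sigma^2J_\ell=v_\ell P_\ell X^\top,\quad (I-Q_\ell)\Sigma=t_\ell Q_\ell.\tag{A1}$$

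Write $\delta=\mu-\beta$, $e_\ell=\hat\beta_\ell-\beta$, $u_\ell=m_\ell-\beta$ and $\tilde u_\ell=\tilde m_\ell-\beta$. Then $u_0=\delta-\mu$ and $u_1=\delta$, and (3) becomes
$$e_\ell=P_\ell u_\ell+\sigma J_\ell\xi,\qquad \tilde u_\ell=A_\ell u_\ell+\frac{\sigma J_\ell\xi}{1-\pi_\ell},\qquad u_{\ell+2}=S_\ell\tilde u_\ell+\frac{(I-Q_\ell)\delta}{1-\chi_\ell}.\tag{A2}$$

We work with three kinds of symmetric matrices, called *letters*. The functions and coefficients defining them do not depend on $d$, so their operator norms are bounded.

- A *task letter* is a continuous function of $\Sigma$.
- A *context letter* is a polynomial in finitely many of the $P_j$.
- A *block letter* is a linear combination of $\Pi_1,\dots,\Pi_N$. These are the projections onto the parts of a fixed partition of the coordinates into $N$ sets whose sizes differ by at most one.

For a product $Y$ of letters, put $\tau(Y)=\lim d^{-1}\mathbb E\operatorname{tr}Y$. A letter $Y$ is *centered* if $\tau(Y)=0$. The letters $A_\ell$, $S_\ell$ and $\Sigma-\bar\lambda I$ are centered. A *reduced word* is a non-empty product of centered letters in which neighbors have different kinds.

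**Lemma 1 (Asymptotic freeness).** The limits $\tau(Y)$ exist, and they vanish on reduced words. Consequently:

(a) If a reduced word $Y$ begins and ends with letters of one kind, and $M$ is a letter of another kind, then $\tau(YM)=0$.

(b) For reduced words $Y=M_1\cdots M_k$ and $Y'=M_1'\cdots M_{k'}'$, we have $\tau(Y^\top Y')=\prod_i\tau(M_iM_i')$ if their sequences of kinds agree. Otherwise $\tau(Y^\top Y')=0$.

**Proof.** Bounded matrix families with limiting distributions are asymptotically free when all but one are conjugated by independent Haar orthogonal matrices (Voiculescu, 1991; Collins and Śniady, 2006). Apply this conditionally on the spectrum of $X^\top X$ to get the first assertion. The law of $\Sigma$ is the same under $SO(d)$ and $O(d)$, since coordinate reflections commute with $\Lambda$.

For (a), split $M$ into a scalar and a centered letter. For (b), if $M_1$ and $M_1'$ have different kinds, then $Y^\top Y'$ is reduced. Otherwise split $M_1M_1'$ in the same way and use induction. ∎

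**Lemma 2 (State evolution).** For each $\ell$, $\mathcal L(f_\ell)=d^{-1}\mathbb E|e_\ell|^2\to R_\ell$.

**Proof.** Call $M\delta+M'\mu$ a *task source* if $M$ and $M'$ are task letters. Call a scalar multiple of $\sigma J_j\xi$ a *context source*. Given $(U,X)$, sources are centered Gaussian vectors, and sources of different kinds are independent. The cross-covariance of two task sources is a task letter. That of two context sources is a context letter, because (A1) gives $\sigma^2J_iJ_j^\top=v_iP_i(I-P_j)$.

Unrolling (A2) writes $u_\ell$ as a finite sum of terms $Ys$, where $s$ is a source and $Y$ is empty or reduced. Kinds alternate along each term, including at the source. The leftmost factor is always of the task kind.

We claim that for every context letter $M$,
$$d^{-1}\mathbb E\big[u_\ell^\top(M-\tau(M)I)u_\ell\big]\to0,\qquad d^{-1}\mathbb E\big[(\sigma J_\ell\xi)^\top Mu_\ell\big]\to0.$$
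The first expression is a sum of normalized traces of $Y_1^\top(M-\tau(M)I)Y_2$ times a cross-covariance. This word is reduced, and both of its ends have the kind opposite to that cross-covariance. In the second expression only terms with a context source contribute. Their words begin and end with task letters and are multiplied by a context letter. Lemma 1(a) applies in both cases.

The same argument, with the kinds exchanged, applies to $\tilde u_\ell$, a task letter $M$, and the source $(I-Q_\ell)\delta$.

Now suppose $d^{-1}\mathbb E|u_\ell|^2\to v_\ell$, as holds for $\ell=0,1$. Dropping the index $\ell$ and using (A1) and (A2),
$$\begin{aligned}
d^{-1}\mathbb E|e_\ell|^2&\to v\,\tau(P^2)+v\,\tau(P-P^2)=R_\ell,\\
d^{-1}\mathbb E|\tilde u_\ell|^2&\to v\,\tau(A^2)+\frac{v\,\tau(P-P^2)}{(1-\pi)^2}=t,\\
d^{-1}\mathbb E|u_{\ell+2}|^2&\to t\,\tau(S^2)+\frac{\tau((I-Q)^2\Sigma)}{(1-\chi)^2}=\Psi(v).
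\end{aligned}\tag{A3}$$
The last equality uses $(I-Q)^2\Sigma=t(Q-Q^2)$. This closes the induction. ∎

We next split off an isotropic part of $\beta$. Let $\lambda_0=\lambda_-/2$ and $\Sigma^\circ=\Sigma-\lambda_0I$. Generate
$$\beta=\beta^\circ+\sqrt{\lambda_0}\,\xi',\qquad \beta^\circ\sim\mathcal N(\mu,\Sigma^\circ),$$
with an independent $\xi'\sim\mathcal N(0,I_d)$. The tuple $\omega=(X,\xi,\xi',x)$ is independent of $(\theta,\beta^\circ)$ and the task-specific parameters. The input $(X,y,x)$ is a function of $(\beta^\circ,\omega)$.

Define
$$F=\big(\rho I+\rho^2(\Sigma^\circ)^{-1}\big)^{1/2},\qquad \zeta=F^{-1}\big(\mu+\rho(\Sigma^\circ)^{-1}(\mu-\beta^\circ)\big).$$
Given $U$, the vectors $F\zeta$ and $\beta^\circ$ are jointly Gaussian with cross-covariance $\rho I-\rho I=0$, and $F\zeta$ has covariance $F^2$. Thus $\zeta\sim\mathcal N(0,I)$ is independent of $(U,\beta^\circ)$.

For random vectors, write $b\equiv b'$ if $\mathbb E[b-b'\mid\theta,X,y]=0$. Multiplication by a letter preserves this relation.

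**Lemma 3 (The error as a long word).** Let $\Omega_0=\Omega_1=I$ and $\Omega_{\ell+2}=S_\ell A_\ell\Omega_\ell$. Then
$$e_\ell\equiv-\lambda_0^{-1/2}P_\ell\Omega_\ell(\Sigma-\bar\lambda I)\xi'-\mathbf 1\{\ell\text{ even}\}\,P_\ell\Omega_\ell F\zeta.\tag{A4}$$

**Proof.** Let $a=\Sigma^{-1}\delta$ and $b=(X\Sigma X^\top+\sigma^2I)^{-1}(y-X\mu)$. Gaussian conditioning gives $a\equiv-X^\top b$ and $\sigma\xi\equiv\sigma^2b$. By (A1),
$$\sigma J_\ell\xi\equiv-v_\ell P_\ell a.$$
Put $z_\ell=u_\ell-v_\ell a$. Substituting in (A2) and using (A1) gives
$$e_\ell\equiv P_\ell z_\ell,\qquad \tilde u_\ell+t_\ell a\equiv A_\ell z_\ell.$$
Since $(I-Q_\ell)\delta=t_\ell Q_\ell a$, we also have $z_{\ell+2}=S_\ell(\tilde u_\ell+t_\ell a)$. Hence $z_{\ell+2}\equiv S_\ell A_\ell z_\ell$. The initial values are
$$z_1=(\Sigma-\bar\lambda I)a,\qquad z_0=z_1-(\mu+\rho a).$$

Given $(\theta,\beta)$, the conditional means of $\xi'$ and $\mu-\beta^\circ$ are $-\sqrt{\lambda_0}\,a$ and $\Sigma^\circ a$. Further conditioning on $(X,y)$ does not change them. The tower property gives $a\equiv-\xi'/\sqrt{\lambda_0}$ and $\mu+\rho a\equiv F\zeta$, which proves (A4). ∎

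A *chain of order $q\ge1$* is a random variable
$$g=g(U,\zeta;\omega)=x^\top P\,M_1M_2\cdots M_{q-1}\,s.$$
Here $P$ is a context letter, $M_1,M_3,\dots$ are centered task letters, and $M_2,M_4,\dots$ are centered context letters. The vector $s$ is $\xi'$ for even $q$ and $F\zeta$ for odd $q$. After multiplication by $x^\top$, the two terms of (A4) are chains of orders $2\lfloor\ell/2\rfloor+2$ and $\ell+1$.

**Lemma 4 (Chains are far from low rank).** Fix a chain of order $q$, and let $r\ll d^q$. There is a sequence $\epsilon_d\to0$ with the following property. Suppose $U$ is Haar, $\zeta$ is an independent standard Gaussian vector, $h\in\mathbb R^r$, and $(U,\zeta,h)$ is independent of $\omega$. Then every square-integrable $f=h^\top\phi(\omega)$ satisfies
$$|\mathbb E[fg]|\le\epsilon_d\|f\|_2.$$

**Proof.** We use blocks to force the summation indices in $g$ to be distinct, as in color-coding (Alon et al., 1995). Fix $N$. For $\mathbf c\in\{1,\dots,N\}^q$, let
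$$Y_{\mathbf c}=\Pi_{c_1}M_1\Pi_{c_2}\cdots M_{q-1}\Pi_{c_q},\qquad g_{\mathbf c}=x^\top PY_{\mathbf c}s.$$
Then $g=\sum_{\mathbf c}g_{\mathbf c}$.

*1. Sequences with a repeated label.* Expand each $\Pi_c$ as $I/N+\Pi_c^\circ$, where $\Pi_c^\circ$ is centered. Each resulting non-scalar term of $Y_{\mathbf c}$ is a multiple of a reduced word. Its sequence of kinds determines the positions at which $\Pi^\circ$ was chosen. Lemma 1(b) therefore gives
$$\tau(Y_{\mathbf c}^\top Y_{\mathbf c'})=\prod_{j<q}\tau(M_j^2)\prod_{j\le q}\big(N^{-2}+\tau(\Pi^\circ_{c_j}\Pi^\circ_{c_j'})\big)=\frac{\mathbf 1\{\mathbf c=\mathbf c'\}}{N^q}\prod_{j<q}\tau(M_j^2).$$

Let $Y_{\rm rep}$ and $g_{\rm rep}$ be the sums over sequences with a repeated label. These form at most a fraction $q^2/N$ of all sequences. Given $(U,X)$, the vector $s$ is centered Gaussian with bounded covariance and is independent of $x$. Thus
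$$\|g_{\rm rep}\|_2^2\le Cd^{-1}\mathbb E\|Y_{\rm rep}\|_F^2\le C/N+o(1),\tag{A5}$$
with $C$ independent of $N$.

*2. Sequences with distinct labels.* Fix such a $\mathbf c$. In coordinates,
$$g_{\mathbf c}=\sum_{\mathbf i}(Px)_{i_1}(M_1)_{i_1i_2}\cdots(M_{q-1})_{i_{q-1}i_q}s_{i_q}=\sum_{\mathbf i}\psi_{\mathbf i}(U,\zeta)\,\psi'_{\mathbf i}(\omega),$$
where $i_j$ ranges over block $c_j$. The function $\psi_{\mathbf i}$ collects the factors that depend on $(U,\zeta)$, and $\psi'_{\mathbf i}$ collects the rest. By alternation, each index $i_j$ occurs exactly once in each.

If $\mathbf i\ne\mathbf i'$, some coordinate occurs in $\mathbf i$ and not in $\mathbf i'$, because the blocks are distinct. Let $O$ be the reflection in that coordinate. The maps
$$(\Sigma,\zeta)\mapsto(O\Sigma O,O\zeta),\qquad (X,x,\xi')\mapsto(XO,Ox,O\xi')$$
preserve the respective laws. They reverse the signs of $\psi_{\mathbf i}\psi_{\mathbf i'}$ and $\psi'_{\mathbf i}\psi'_{\mathbf i'}$. Hence $\{\psi_{\mathbf i}\}$ and $\{\psi'_{\mathbf i}\}$ are both orthogonal families.

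A column of $M_j$ with its diagonal entry removed is a spherically symmetric vector of bounded length. So each off-diagonal entry is $O(d^{-1/2})$ in every fixed $L^k$. Likewise $(Px)_i$ is $O(d^{-1/2})$ and $s_i$ is $O(1)$ in every fixed $L^k$. Hölder's inequality gives $\|\psi_{\mathbf i}\|_2\|\psi'_{\mathbf i}\|_2\le Cd^{-q/2}$. The Cauchy–Schwarz and Bessel inequalities then give
$$|\mathbb E[a(U,\zeta,h)\,b(\omega)\,g_{\mathbf c}]|\le Cd^{-q/2}\|a\|_2\|b\|_2$$
for all square-integrable $a$ and $b$.

As a Hilbert–Schmidt kernel, $f$ has rank at most $r$, since its sections lie in the span of the coordinates of $h$. Its singular values therefore sum to at most $\sqrt r\|f\|_2$. Applying the last bound to its singular value decomposition yields $|\mathbb E[fg_{\mathbf c}]|\le C\sqrt{r/d^q}\,\|f\|_2$.

*3. Conclusion.* Together with (A5), this shows that
$$|\mathbb E[fg]|\le\Big(CN^{-1/2}+o(1)+CN^q\sqrt{r/d^q}\Big)\|f\|_2,$$
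uniformly in $h$ and $\phi$. Let $d\to\infty$ and then $N\to\infty$. ∎

**Lemma 5 (Side information).** Let $g$ be a chain of order $q$. Let $f=h^\top\phi(\mathcal C,\omega)$ with $h\in\mathbb R^r$ and $\|f\|_2=O(1)$, where $(\theta,\beta^\circ,\mathcal C,h)$ is independent of $\omega$. Suppose that $r\ll d^q$ and $\mathrm I(U;\mathcal C)\ll d^2$. If $q$ is odd, suppose also that $\mathrm I(\zeta;\mathcal C,U)\ll d$. Then $\mathbb E[fg]\to0$.

**Proof.** We use two transportation inequalities.

- A law on $SO(d)$ with relative entropy $H$ with respect to Haar measure has a coupling with Haar measure such that $\mathbb E\|U-U'\|_F^2\le CH/d$. This follows from the logarithmic Sobolev inequality on $SO(d)$ (Meckes, 2019, Theorem 5.16) and the theorem of Otto and Villani (2000).
- A law on $\mathbb R^d$ with relative entropy $H$ with respect to $\mathcal N(0,I)$ has a coupling with it such that $\mathbb E|\zeta-\zeta'|^2\le2H$ (Talagrand, 1996).

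Optimal couplings can be chosen measurably in a conditioning variable (Villani, 2009, Corollary 5.22).

Apply the first inequality to the law of $U$ given $\mathcal C$. Using fresh randomness, this produces from $(\mathcal C,U)$ a Haar matrix $U'$ that is independent of $\mathcal C$ and satisfies
$$\mathbb E\|U-U'\|_F^2\le C\,\mathrm I(U;\mathcal C)/d=o(d).$$

For odd $q$, apply the second inequality to the law of $\zeta$ given $(\mathcal C,U)$, using separate fresh randomness. This produces a standard Gaussian $\zeta'$, independent of $(\mathcal C,U,U')$, with $\mathbb E|\zeta-\zeta'|^2=o(d)$. For even $q$ the chain does not involve $\zeta$, and we draw $\zeta'$ independently of everything.

Let $g'=g(U',\zeta';\omega)$. For odd $q$, replacing $\zeta$ by $\zeta'$ changes $g$ by at most $C(\mathbb E|\zeta-\zeta'|^2/d)^{1/2}$ in $L^2$, because letters are bounded.

Next replace $U$ by $U'$. Each task letter is Lipschitz in $U$ in Frobenius norm, and hence so is the whole matrix product in the chain. The vectors $x$, $\xi'$ and $\zeta'$ are independent of each other and of $(U,U',X)$. This second change is therefore at most $C(\mathbb E\|U-U'\|_F^2/d)^{1/2}$ in $L^2$. Thus $\|g-g'\|_2\to0$.

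Conditionally on $\mathcal C$, Lemma 4 applies to $(U',\zeta',h)$. It gives
$$|\mathbb E[fg']|\le\epsilon_d\,\mathbb E\big[\mathbb E[f^2\mid\mathcal C]^{1/2}\big]\le\epsilon_d\|f\|_2.\qquad∎$$

## B Proofs for Section 4

### B.1 Proof of Proposition 1

For a general $v>0$, define $P,Q,A,S,\chi$ as in Appendix A. The scalar identities in (A1) and (A3) hold for every $v$. Differentiating under the integrals gives
$$v\pi'(v)=-\tau(P-P^2),\qquad t\,\frac{d\chi}{dt}=-\tau(Q-Q^2).$$
It follows that
$$R'(v)=\tau(P^2)>0,\qquad t'(v)=\tau(A^2),\qquad\Psi'(v)=\tau(A^2)\tau(S^2).$$
Both factors in $\Psi'$ are positive, since $P$ and $Q$ have non-constant limiting spectra.

By (A3), $t\ge v\tau(A^2)$. By (A3) and Jensen's inequality, $\Psi(v)\ge t\tau(S^2)+\lambda_-$. Therefore
$$0<v\Psi'(v)\le\Psi(v)-\lambda_-.\tag{A6}$$

The number $\Psi(v)$ averages $\lambda$ under $\nu$ with strictly decreasing weights, so $\Psi(v)<\bar\lambda$. Thus $v_0>v_1>v_2$. Since $\Psi$ is strictly increasing, the whole sequence decreases strictly to a fixed point $v_\infty\ge\lambda_-$. By (A6), $\kappa=\Psi'(v_\infty)\in(0,1)$.

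Smoothness gives
$$\frac{v_{\ell+2}-v_\infty}{v_\ell-v_\infty}=\kappa+O(v_\ell-v_\infty).$$
Convergence is therefore geometric, and these error terms are summable. Hence $v_\ell-v_\infty=\Theta(\kappa^{\ell/2})$. Since $R'>0$, the same holds for $R_\ell-R_\infty$.

It remains to identify $R_\infty$. Let $\beta_*=\mathbb E[\beta\mid\theta,X,y]$. Then $\mathcal L(f_\ell)$ exceeds the Bayes loss by exactly $d^{-1}\mathbb E|\hat\beta_\ell-\beta_*|^2$, and $\hat\beta_\ell-\beta_*=\mathbb E[e_\ell\mid\theta,X,y]$. For odd $\ell$, Lemma 3, Jensen's inequality and Lemma 1(b) give
$$\limsup_d\,d^{-1}\mathbb E|\hat\beta_\ell-\beta_*|^2\le\frac{\operatorname{Var}(\nu)}{\lambda_0}\prod_{j<\ell,\ j\text{ odd}}\Psi'(v_j).$$
The right side tends to zero as $\ell\to\infty$. By Lemma 2, the Bayes loss converges to $R_\infty$. ∎

### B.2 Proof of Theorem 1

**1. Orthogonality.** Fix $j\ge0$ and suppose $r\ll d^{j+1}$. Suppose also that $B\ll d^2$ if $j$ is odd, and $B\ll d$ if $j$ is even. We claim that $(B,r)$-models with $\|f\|_2=O(1)$ satisfy
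$$\mathbb E[f\,x^\top e_j]\to0.\tag{A7}$$

The vector $fx$ depends only on $(\theta,X,y)$, the independent query, and the independent randomness in $(p,h)$. We may therefore replace $e_j$ by the right side of (A4). This leaves one or two chains, each of order at least $j+1$. A chain of odd order occurs only when $j$ is even.

Take $\mathcal C=(\beta^\circ,p)$, so that $f$ has the form required by Lemma 5. The eigenvalues of $\Sigma^\circ$ lie in $[\lambda_-/2,\lambda_+]$, so
$$\mathrm I(\theta;\beta^\circ)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(\mu,\Sigma^\circ)\,\|\,\mathcal N(0,I)\big)=O(d).$$
Since $p$ and $\beta^\circ$ are independent given $\theta$, we have $\mathrm I(\theta,\beta^\circ;p)\le B$. Recall that $\zeta$ is a function of $(\theta,\beta^\circ)$ and is independent of $(U,\beta^\circ)$. The chain rule gives
$$\mathrm I(U;\mathcal C)\le O(d)+B,\qquad \mathrm I(\zeta;\mathcal C,U)=\mathrm I(\zeta;p\mid\beta^\circ,U)\le B.\tag{A8}$$
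Lemma 5 now proves (A7).

**2. The width of $f_j$.** Define spaces of functions of the task by $\mathcal H_0=\operatorname{span}\{1\}$, $\mathcal H_1=\operatorname{span}\{1,\mu_1,\dots,\mu_d\}$, and
$$\mathcal H_{j+2}=\operatorname{span}\big\{1,\ ((I-Q_j)\mu)_i,\ (S_j)_{ik}\,\psi\ :\ i,k\le d,\ \psi\in\mathcal H_j\big\}.$$
By induction, $\dim\mathcal H_j\le1+d+\dots+d^j$.

We have $m_{j+2}=S_j\tilde m_j+(I-Q_j)\mu/(1-\chi_j)$. Hence, for fixed $(X,y)$, every coordinate of $m_j$, $\hat\beta_j$ and $\tilde m_j$ lies in $\mathcal H_j$. Taking a basis of $\mathcal H_j$ as the head shows that $f_j$ is a $(0,1+d+\dots+d^j)$-model.

**3. Identity (4) and the lower bounds.** Let $j$ be as in the theorem. Then
$$\mathcal L(f)=\mathcal L(f_j)+\|f-f_j\|_2^2+2\,\mathbb E[(f-f_j)\,x^\top e_j].$$
Bounded loss implies $\|f\|_2=O(1)$, so (A7) applies to $f$. By Step 2 it also applies to $f_j$. Lemma 2 then gives (4), and hence the first two lower bounds. The third follows from Proposition 1, since no model improves on the Bayes loss.

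**4. Upper bounds.** For $B\ll d$, use $f_\ell$.

For $d\ll B$, let $p$ be $\mu$ rounded to the grid $\epsilon\mathbb Z^d$. For fixed $\epsilon$, its entropy is $O(d)$. Run (3) up to level $\ell'$ with $m_1=p$. The backbone knows $m_1$, so in Step 2 we may replace $\mathcal H_1$ by the constants. The required width becomes $1+d+\dots+d^{\ell'-1}\le r$. The estimate changes by $P_{\ell'}\Omega_{\ell'}(p-\mu)$, whose norm is at most $C\epsilon\sqrt d$. Let $\epsilon\to0$.

For $d^2\ll B$, let $p$ also contain the nearest point to $\Sigma$ in an operator-norm $\epsilon$-net of $\{U\Lambda U^\top\}$. A volume bound gives such a net with at most $(C/\epsilon)^{d^2}$ points. The backbone evaluates $f_j$, for any fixed $j$, at the rounded task, and width one suffices.

Each $Q_i$ is Lipschitz in $\Sigma$ in operator norm, and all vectors in (3) have second moments $O(d)$. The prediction therefore changes by at most $C_j\epsilon$ in $L^2$. Let $\epsilon\to0$ and then $j\to\infty$. ∎

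### B.3 Proof of Corollary 1

For the first claim, choose an odd $j$ with $r\ll d^{j+1}$. Steps 1–3 above give $\liminf\mathcal L^\star(B,r)\ge R_j>R_\infty$.

For $\gamma\in(\ell,\ell+1)$, Theorem 1 gives the limit $R_\ell$. The infimum in the second claim is thus $\min\{\ell:R_\ell\le R_\infty+\varepsilon\}$, and Proposition 1 evaluates it. ∎

### B.4 Proof of Theorem 2

Let $f^M$ be $f$ clipped to $[-M,M]$. Clipping is 1-Lipschitz and $\mathbb E(x^\top\beta)^4=O(1)$, so
$$\mathcal L(f^M)^{1/2}\le\mathcal L(f)^{1/2}+C/M.$$
It suffices to prove the bound for $f^M$ with $M$ fixed. Clipping does not increase the pseudo-dimension.

We use the packing bound of Haussler (1995). Under any probability measure, a $[0,1]$-valued class of pseudo-dimension $V$ has at most $e(V+1)(2e/\epsilon)^V$ members that are pairwise $\epsilon$-separated in $L^1$. Consequently, for fixed $(\beta^\circ,p)$, an $\epsilon$-separated subset of the clipped class in $L^2(\omega)$ has at most $\exp(C_{M,\epsilon}(V+1))$ members.

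Select such a subset greedily from a fixed countable dense set of parameters. The selection is measurable in $(\beta^\circ,p)$. By continuity in $w$ and dominated convergence, it is a $2\epsilon$-cover. Let $k$ be the index of its first member within $2\epsilon$ of $f^M$, and call that member $f'$. The index $k$ is a function of $(\beta^\circ,p,w)$.

With $\mathcal C=(\beta^\circ,p,k)$, the variable $f'$ is a bounded function of $(\mathcal C,\omega)$. By (A8),
$$\mathrm I(U;\mathcal C)\le O(d)+B+C_{M,\epsilon}(V+1)\ll d^2.$$

Let $g=-\lambda_0^{-1/2}x^\top P_1(\Sigma-\bar\lambda I)\xi'$, which is a chain of order two with $\|g\|_2=O(1)$. Lemma 5 with $r=1$ gives $\mathbb E[f'g]\to0$. As in Step 1 of Section B.2, Lemma 3 gives $\mathbb E[f^Mx^\top e_1]=\mathbb E[f^Mg]$. Thus
$$|\mathbb E[f^Mx^\top e_1]|\le2\epsilon\|g\|_2+o(1).$$
Since $\epsilon$ is arbitrary, the left side tends to zero. Step 3 of Section B.2, with $j=1$, now gives $\mathcal L(f^M)\ge R_1-o(1)$. ∎

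## C Proofs for Section 5

### C.1 Lower bounds in Theorems 3 and 4

A layer multiplies every token by a common matrix $H$ whose entries are affine in the current $G$. It therefore replaces $G$ by $HGH^\top$. After $i$ layers, the entries of $G$ have degree at most $3^i$ in the initial Gram matrix. The final query token has degree at most
$$1+3+\dots+3^{L-1}=(3^L-1)/2$$
in that matrix. The initial Gram matrix is $G_{\rm prompt}+G_{\rm context}$.

*Theorem 3.* For a fixed input, the output is a polynomial of degree at most $3^L$ in the $(T+1)D$ entries of the prompt and $h$. A class that is polynomial of degree at most $k$ in $N$ parameters has pseudo-dimension at most $2N\log_2(12k)$ (Anthony and Bartlett, 1999, Theorem 8.3). Hence $V=O((T+1)dL)\ll d^2$, and Theorem 2 applies with $B=0$.

*Theorem 4.* Expand the output in monomials of $h$ and $G_{\rm prompt}$. The coefficients depend only on $(X,y,x)$. The number of monomials is at most
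$$D\,(D^2+1)^{(3^L-1)/2}=O\big(d^{3^L}\big).$$
So the network is a $(0,r)$-model with $r\ll d^{3^L+1}$, for every prompt length. Theorem 1 gives the bound $R_{3^L}$, and Proposition 1 gives the second inequality. ∎

### C.2 Constructions in Theorems 3 and 4

**1. Available operations.** Choose $W^V$ and $W^{KQ}$ to be scaled coordinate selectors. An attention head then adds a multiple of $G_{\mathcal I\mathcal J}\,z_{\mathcal J'}$ to $z_{\mathcal I'}$, for any index sets of matching sizes.

Let the prompt tokens vanish on the $d+1$ data coordinates. Divide the padding into a constant number of *registers* of $d$ coordinates each. View a register as the $d\times T$ matrix whose columns come from the prompt tokens.

When $\mathcal I'$ and $\mathcal J'$ lie in the padding, the demonstrations and query are unchanged, and the prompt keeps zero data coordinates. The blocks of $G$ then include $X^\top X$, $X^\top y$, and $Z_1Z_2^\top$ for any two registers. One layer can thus add to each register a linear combination of
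$$Z_1Z_2^\top Z_3,\qquad X^\top XZ_3,\qquad X^\top y\,(\text{first row of }Z_3).$$

Let $\iota$ be the first standard basis vector. We initialize one *unit register* to $I$ if $T=d$, and to $\iota$ if $T=1$. A vector $b$ is stored as $b\iota^\top$ or as $b$, respectively. Taking $Z_2$ and $Z_3$ to be the unit register copies $Z_1$. A register can therefore be overwritten, by subtracting its old content in the same layer. When $T=d$, taking $Z_2=I$ multiplies two registers.

To output $x^\top b$, use a final head in which $\mathcal I$ is the first coordinate of the unit register, $\mathcal J$ is the register holding $b$, $\mathcal J'$ is the feature block, and $\mathcal I'$ is the label coordinate. The shared $h$ reads the label coordinate.

**2. One token.** The prompt holds $\iota$ and $\mu$. The network first forms $b=X^\top(y-X\mu)$, which lies in the row space of $X$. On that space,
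$$\hat\beta_1=\mu+\varphi(X^\top X)\,b,\qquad \varphi(s)=\frac1{s+\sigma^2/\bar\lambda}.$$
With probability tending to one, the non-zero eigenvalues of $X^\top X$ lie in a fixed compact interval on which $\varphi$ is continuous. For $\sigma=0$ this uses $\alpha<1$.

Approximate $\varphi$ on this interval within $\epsilon$ by a polynomial, and evaluate the polynomial by Horner's rule, one layer per step. The estimates divided by $\sqrt d$ have bounded fourth moments, so the exceptional event contributes $o(1)$. The output is within $C\epsilon+o(1)$ of $f_1$ in $L^2$. Lemma 2 completes the proof of Theorem 3.

**3. $d$ tokens.** The prompt holds $I$, $\Sigma^{1/2}$ and $\mu\iota^\top$. Put
$$\Gamma=\Sigma^{1/2}X^\top X\Sigma^{1/2}+\sigma^2I,\qquad b=\Sigma^{1/2}X^\top(y-X\mu).$$
The Bayes estimate is $\mu+\Sigma^{1/2}w_*$, where $w_*$ lies in the row space of $X\Sigma^{1/2}$ and solves $\Gamma w_*=b$. Since $w_*$ is the conditional mean of a standard Gaussian vector, $\mathbb E|w_*|^2\le d$ and $\mathbb E|w_*|^4=O(d^2)$. With probability tending to one, the eigenvalues of $\Gamma$ on that row space lie in a fixed interval $[c_1,c_2]$ with $0<c_1<c_2$.

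A constant number of layers computes $E_0=I-\Gamma/c_2$ and $w_0=b/c_2$. Each further layer performs
$$E_{i+1}=E_i^3,\qquad w_{i+1}=(I+E_i+E_i^2)\,w_i.$$
These updates are available because $E_i$ is symmetric. By induction, $w_i=(I-E_0^{3^i})w_*$. A constant number of final layers outputs $x^\top(\mu+\Sigma^{1/2}w_i)$.

The loss of this network exceeds the Bayes loss by
$$d^{-1}\,\mathbb E\big|\Sigma^{1/2}E_0^{3^i}w_*\big|^2\le\lambda_+\,(1-c_1/c_2)^{2\cdot3^i}+o(1).$$
The exceptional event contributes $o(1)$ by Hölder's inequality and the bounded moments of the operator norm of $X$.

The total depth is $L=i+L_0$ for an absolute constant $L_0$. With Proposition 1, this proves the upper bound in Theorem 4 for $L\ge L_0$. For $L<L_0$, the zero predictor satisfies it after increasing $C$. Comparing the two bounds gives the stated depth. ∎
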